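\documentclass[a4paper,10pt]{amsart}
\usepackage{amsmath,amssymb,a4wide}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\mesh}{\mathcal{T}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cA}{\mathcal{A}}
\DeclareMathOperator{\soft}{soft}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\rep}{rep}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dv}{div}

\begin{document}

\title[Adaptive multiharmonic finite elements for coupled modes]
{A randomized adaptive multiharmonic finite element method of nearly optimal cost
for time-periodic parabolic problems with coupled modes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We construct an adaptive multiharmonic finite element method for time-periodic parabolic
systems in $d=2,3$ space dimensions whose modes are coupled by a Lipschitz nonlinearity
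satisfying a monotonicity condition. The class contains optimal control problems with pointwise
control constraints and quasilinear diffusion equations. In space, the coefficients are piecewise
constant and the other data piecewise Lipschitz. In time, the data need only be bounded and
measurable. Using random point values, the method selects harmonics $|k|\le K$ and a separate
mesh for each of them. Suppose that the solution and its flux can be approximated at the rate
$N^{-\alpha}$, $\alpha\le 1/d$, by some choice of such harmonics and meshes with $N$ elements
in total. Then, with probability $1-\delta$, the method attains this error and certifies it by a
functional majorant in $O(N)$ operations, where error and cost are understood up to powers of
$\log(KN/\delta)$. Explicit rates are proved for box-constrained control of the heat equation
on convex polytopes.
\end{abstract}

\maketitle

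\section{Introduction}

We study the adaptive solution of time-periodic parabolic problems, in particular of optimal
control problems, by the multiharmonic finite element method (MhFEM). This method uses finitely
many Fourier modes in time and finite elements for their coefficients. It originates in the
simulation of nonlinear eddy currents \cite{YB,BLS} and was later applied to parabolic optimal
control \cite{KK,LW}. Langer, Repin and Wolfmayr \cite{LRW1,LRW2} derived functional
{\it a posteriori} error estimates for it, see also \cite{W1,W2}. The goal that they formulate is
an adaptive MhFEM, which finds the important harmonics by itself and gives each of them its
own mesh.

Their programme relies on the decoupling of the modes. Decoupling is lost if the control is
bounded pointwise, the diffusion coefficient depends on time, or the material law is nonlinear.
The residual is then usually evaluated by the fast Fourier transform (FFT) on a common
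refinement of all meshes. This costs the size of that refinement times the highest frequency
$K$, so the savings from adaptivity disappear. Even a sparse Fourier transform on every element
leaves a cost of order $N^2$ for $N$ unknowns, as one sees from one harmonic on a mesh with $N$
elements together with $N$ harmonics on a coarse mesh.

The aim of this paper is to show that the coupling costs only logarithmic factors. We treat
systems with a Lipschitz nonlinearity that are strongly monotone after a change of test
functions, see (A1) and (A2) below. Let $\cA_K(N)$ be the best error for the solution and its
flux over \emph{all} sets of harmonics $|k|\le K$ and \emph{all} families of locally refined meshes
with $N$ elements in total. Theorem~\ref{thm:main} gives a randomized algorithm which, with
probability $1-\delta$ and for every $N$, reaches the certified error
\[
 N^{-1/d}\Big(1+\max_{1\le n\le N}n^{1/d}\cA_K(n)\Big)
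\]
in $N$ operations, both up to constants and powers of $\log(KN/\delta)$. Thus it realizes every
rate up to $1/d$, which is the rate of linear elements for one smooth stationary problem. The
operation count includes the search for the harmonics, the quadrature, the nonlinear iteration and
the error estimation. No smoothness in time is assumed, and the nonlinearity need not be
differentiable. Randomization cannot be avoided (Remark~\ref{rem:det}).

The closest earlier results are of two kinds. Among Fourier methods, the adaptive schemes of
Canuto, Nochetto and Verani \cite{CNV} have optimal cardinality for linear elliptic problems with
smooth coefficients. Daubechies, Runborg and Zou \cite{DRZ} and Gross and Iwen \cite{GI} use
sparse Fourier transforms to solve linear multiscale problems on the torus. The thresholding
scheme of \cite{SCHO} treats nonlinear terms by convolutions of quadratic cost. Among methods
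that are local in time, optimality is known for linear parabolic problems with wavelets \cite{SS1},
and for the heat equation with time slabs \cite{FGN}. A convergent method with a separate mesh
for each temporal wavelet is given in \cite{SVW}. The fast evaluation of nonlinearities in
\cite{CDD,SS2} uses locally supported bases and tree-like index sets, which are not available for
harmonics. We know of no earlier complexity bound of the above kind for coupled harmonics,
even for linear equations.

Several of our tools are known. Testing with the Hilbert transform goes back to Kaplan \cite{Ka}
and is used in \cite{LW,LRW2}. The outer iteration is a contraction with soft thresholding as in
Bachmayr and Schneider \cite{BS}. We also use the robust residual indicators of Verf\"urth
\cite{V} and a variant of the sparse Fourier transforms of \cite{GGIMS,HIKP}. The main new tool
is Theorem~\ref{thm:sample}. It finds all large space-time coefficients of the constitutive residual
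in the functional majorant without visiting each pair of an element and a harmonic.

Section~\ref{sec:problem} introduces the problem and the majorant, and Section~\ref{sec:approx}
the discretization. In Section~\ref{sec:res}, we evaluate the two residuals of the majorant.
The adaptive method is analyzed in Section~\ref{sec:alg}. Section~\ref{sec:rates} gives explicit
rates for control constrained problems.

\section{A Time-Periodic Parabolic Optimal Control Problem with Coupled Modes}
\label{sec:problem}

Let $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, be a bounded Lipschitz polytope with a conforming
mesh $\mesh_0$ of open simplices. We scale the period to one and put $\TT=\mathbb R/\mathbb Z$
and $Q=\Omega\times\TT$. We write $\langle\cdot,\cdot\rangle$ for the product of $L^2(Q)$ and for
duality pairings, $\|\cdot\|$ for the norm of $L^2(Q)$, and $\|\cdot\|_A$ for that of $L^2(A)$.
Given $\lambda>0$, we minimize $\frac12\|y-y_d\|^2+\frac\lambda2\|u\|^2$ subject to
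\begin{equation}\label{eq:ocp}
 Ay:=\sigma\partial_ty-\dv(\nu\nabla y)=u,\qquad u_a\le u\le u_b\quad\text{in }Q,
 \qquad y=0\quad\text{on }\partial\Omega\times\TT .
\end{equation}
The data $\sigma(x)$, $\nu(x,t)$, $y_d(x,t)$ and $u_a(x,t)\le u_b(x,t)$ are bounded Borel functions
with $\sigma\ge\underline\sigma>0$ and $0<\underline\nu\le\nu\le\overline\nu$. On each simplex of
$\mesh_0$, the coefficients $\sigma,\nu$ do not depend on $x$, and $y_d,u_a,u_b$ are Lipschitz in
$x$, uniformly in $t$. Let $P$ be the pointwise projection onto $[u_a,u_b]$. The standard
optimality conditions for this strictly convex problem (cf.~\cite{T}) are $u=P(-p/\lambda)$ and
\begin{equation}\label{eq:kkt}
 Ay-P(-p/\lambda)=0,\qquad A^*p-y+y_d=0,\qquad\text{where }A^*p=-\sigma\partial_tp-\dv(\nu\nabla p).
\end{equation}

We expand functions as $v=\sum_{k\in\mathbb Z}v_k(x)e_k(t)$ with $e_k(t)=e^{2\pi\mathrm ikt}$.
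Let $X=[H^{1,\frac12}_{0,per}(Q)]^m$ be the space of $\mathbb R^m$-valued functions with
coefficients in $H^1_0(\Omega)$ and finite norm
\[
 \|v\|_X^2=\sum_k\big(\|\nabla v_k\|_\Omega^2+\kappa_k^2\|v_k\|_\Omega^2\big),
 \qquad \kappa_k=(1+2\pi|k|)^{1/2}.
\]
The function $v^\perp$ is defined by $(v^\perp)_k=\mathrm i\operatorname{sgn}(k)v_k$. We put
$Dv=(v,\nabla v)$ and define $D^*g\in X'$ by $\langle D^*g,v\rangle=\langle g,Dv\rangle$.

Our results concern the following general problem: find $z\in X$ such that
\begin{equation}\label{eq:F}
 F(z):=S\partial_tz+D^*\Phi[z]=0,\qquad \Phi[z](x,t):=\Phi(x,t,Dz(x,t)).
\end{equation}
The matrix $S(x)\in\mathbb R^{m\times m}$ is constant on each simplex of $\mesh_0$, and
$\Phi$ is a Borel function with values in $\mathbb R^{m(d+1)}$. We make two assumptions.
\begin{itemize}
\item[(A1)] For all $t,\xi,\xi'$ and all $x,x'$ in the same simplex of $\mesh_0$,
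\[
 |\Phi(x,t,0)|\le C_\Phi,\qquad|\Phi(x,t,\xi)-\Phi(x',t,\xi')|\le C_\Phi(|x-x'|+|\xi-\xi'|).
\]
\item[(A2)] There are $c_0>0$ and $W_0,W_1\in\mathbb R^{m\times m}$ such that, with $Wv=W_0v+W_1v^\perp$,
\[
 \langle F(v)-F(v'),W(v-v')\rangle\ge c_0\|v-v'\|_X^2\qquad\forall\,v,v'\in X .
\]
\end{itemize}

\begin{lemma}\label{lem:ocp}
The optimality system \eqref{eq:kkt} has the form \eqref{eq:F} and satisfies {\rm(A1)} and {\rm(A2)}.
\end{lemma}
\begin{proof}
Take $z=(y,p)$, $S=\operatorname{diag}(\sigma,-\sigma)$ and
$\Phi[z]=(-P(-p/\lambda),\,y_d-y,\,\nu\nabla y,\,\nu\nabla p)$. Then (A1) is clear.
For $a=\underline\nu/(2\overline\nu)$, we have
\[
 \langle Av,v+av^\perp\rangle\ge(\underline\nu-a\overline\nu)\|\nabla v\|^2
 +a\underline\sigma\sum_k2\pi|k|\|v_k\|_\Omega^2\ge c\|v\|_X^2
\]
with some $c>0$, by the Friedrichs inequality. The same bound holds for
$\langle A^*v,v-av^\perp\rangle$. Put $W(y,p)=(y+ay^\perp+bp,\;p-ap^\perp-by)$. Let
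$(\check y,\check p)$ be the difference of two arguments and $\check u$ the difference of the
associated controls. Since $P$ is a projection,
$-\langle\check u,\check p\rangle\ge\lambda\|\check u\|^2$. The terms
$b\langle A\check y,\check p\rangle$ and $b\langle A^*\check p,\check y\rangle$ cancel, so the left-hand
side of (A2) is at least
\[
 c\|(\check y,\check p)\|_X^2-2\|\check u\|\|\check y\|-2\|\check y\|\|\check p\|
 +b\lambda\|\check u\|^2+b\|\check y\|^2 .
\]
For $b=2\max\{1,1/\lambda\}/c$, Young's inequality gives (A2) with $c_0=c/2$.
\end{proof}

\begin{remark}
The choice $Wv=v+av^\perp$ covers in the same way the equation
$\sigma\partial_ty-\dv H(x,t,\nabla y)=f$. Here $H(x,t,\cdot)$ is uniformly Lipschitz and
strongly monotone, vanishes at zero, and is independent of $x$ on each simplex of $\mesh_0$, and
$f$ is as $y_d$ above. For $d=2$, this includes the nonlinear eddy current equation in a conductor.
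\end{remark}

From now on, (A1) and (A2) are assumed. Constants $c,C$, and those hidden in $\lesssim$,
$\simeq$ and $O(\cdot)$, depend only on $\mesh_0$, $m$, $S$, $C_\Phi$, $W$ and $c_0$.
The operator $F$ is Lipschitz, so $W^*F$ is Lipschitz and strongly monotone and has exactly one
zero. By (A2), $W$ is injective. Hence the matrices $W_0$ and $W_0\pm\mathrm iW_1$ are invertible,
and so is $W$. Thus \eqref{eq:F} has a unique solution $z$, and $\|z\|_X\lesssim1$.
We call $\tau^*=\Phi[z]$ its \emph{flux}. For \eqref{eq:kkt}, the flux contains the control and the
misfit as well as the diffusive fluxes.

For $\eta\in X$ and $\tau\in[L^2(Q)]^{m(d+1)}$, we introduce the balance residual and the
constitutive residual
\[
 \cR_1(\eta,\tau)=S\partial_t\eta+D^*\tau,\qquad\cR_2(\eta,\tau)=\Phi[\eta]-\tau .
\]
They form a functional majorant as in \cite{LRW1,LRW2}, with $\cR_1$ measured in the dual norm.

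\begin{lemma}\label{lem:maj}
We have $\|z-\eta\|_X+\|\tau^*-\tau\|\simeq\|\cR_1(\eta,\tau)\|_{X'}+\|\cR_2(\eta,\tau)\|$.
\end{lemma}
\begin{proof}
Both residuals are Lipschitz and vanish at $(z,\tau^*)$. Conversely, (A2) gives
$\|z-\eta\|_X\lesssim\|F(\eta)\|_{X'}$, where $F(\eta)=\cR_1+D^*\cR_2$, and
$\|\tau^*-\tau\|\le C_\Phi\|z-\eta\|_X+\|\cR_2\|$.
\end{proof}

\section{Multiharmonic Finite Element Approximation on Mode-Dependent Meshes}
\label{sec:approx}

Let $\mesh_j$ arise from $\mesh_0$ by $j$ uniform red refinements (see \cite{Bey} for $d=3$).
These meshes are conforming and shape regular, and each simplex has $2^d$ children of equal
volume. A \emph{mesh} is any finite partition of $\Omega$ into simplices from $\bigcup_j\mesh_j$,
so hanging nodes are allowed. The strict ancestors of its elements are called \emph{refined}.

Fix an integer $K\ge1$. A \emph{multiharmonic pair} is a real function
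$(\eta,\tau)=\sum_{k\in\mathcal K}(\eta_k,\tau_k)e_k$ with $\mathcal K\subset\{-K,\dots,K\}$,
where $\eta_k$ is continuous, piecewise linear and zero on $\partial\Omega$, and $\tau_k$ is
piecewise constant, on a mesh $\mesh^{(k)}$. Its \emph{size} is $\sum_{k\in\mathcal K}\#\mesh^{(k)}$.
We define
\begin{equation}\label{eq:best}
\begin{aligned}
 \cA_K(N)&=\inf\big\{\|z-\eta\|_X+\|\tau^*-\tau\|:(\eta,\tau)\text{ has size at most }N\big\},\\
 \overline\cA_K(N)&=N^{-1/d}\Big(1+\max_{1\le n\le N}n^{1/d}\cA_K(n)\Big).
\end{aligned}
\end{equation}
By Lemma~\ref{lem:maj}, $\cA_K(N)$ is equivalent to the smallest majorant attainable with size $N$.

We work in exact arithmetic. An \emph{operation} is an arithmetic operation, a comparison, a
rounding, the evaluation of an elementary function or of $\Phi$ at one point, or the generation of a
uniform random number. Finite expansions are stored in search trees, at a logarithmic cost per
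access. Only modes $k\ge0$ are computed. The others are obtained by conjugation, and real parts
are taken for $k=0$.

\subsubsection*{Two bases}
Let $V_j\subset H_0^1(\Omega)$ be the space of linear finite elements on $\mesh_j$, and
$V_{-1}=\{0\}$. We use the explicit prewavelets $\psi_\mu$ of \cite{St,DS}. Those of level
$|\mu|=j$ are a basis of the $L^2$-orthogonal complement of $V_{j-1}$ in $V_j$. They are attached
to distinct nodes of $\mesh_j$ and are supported within distance $O(2^{-j})$ of these nodes.
For $v=\sum c_\mu\psi_\mu$, one has $\|v\|_\Omega^2\simeq\sum|c_\mu|^2$ and
$\|\nabla v\|^2_\Omega\simeq\sum4^{|\mu|}|c_\mu|^2$. Hence the functions
\[
 \psi_{k\mu}=(2^{|\mu|}+\kappa_k)^{-1}\psi_\mu e_k
\]
form a Riesz basis of $X$, with coefficients in $\mathbb C^m$. We write $\bs\eta$ for the
coefficients of $\eta\in X$, and $\bs R=(\langle R,\psi_{k\mu}\rangle)$ for $R\in X'$. Then
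$\|\bs\eta\|_2\simeq\|\eta\|_X$ and $\|\bs R\|_2\simeq\|R\|_{X'}$, where $\|\cdot\|_p$ is the
$\ell^p$-norm. The operator $W$ becomes a block diagonal matrix $\bs W$ with blocks
$W_0+\mathrm i\operatorname{sgn}(k)W_1$. By (A2) and Lipschitz continuity, we can fix $\omega>0$
and $q<1$ such that
\begin{equation}\label{eq:contr}
 \|\bs\eta-\omega\bs W^*\bs F(\eta)-\bs z\|_2\le q\|\bs\eta-\bs z\|_2\qquad\forall\,\eta\in X .
\end{equation}

For fluxes, we halve the set of children of each simplex $d$ times. This gives a binary forest of
\emph{cells} whose roots are the simplices of $\mesh_0$. Each cell $E$ has two children $E',E''$ of
equal volume. Put
\[
 \overline\chi_E=|E|^{-1/2}\chi_E,\qquad h_E=|E|^{-1/2}(\chi_{E'}-\chi_{E''}).
\]
The Haar functions are the $h_E$ together with the $\overline\chi_E$ of the roots. Their products
with the $e_k$ are an orthonormal basis of $L^2(Q)$. For fluxes and other $L^2$-functions, bold
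letters denote the coefficients in this basis. The \emph{level} of a finite expansion in either basis
is the least $J$ such that it is a polynomial in $x$ on each simplex of $\mesh_J$. In both bases,
$\Pi$ is the restriction to $|k|\le K$. All finite expansions below contain only these modes.

\subsubsection*{Measures of sparsity}
Let $\beta=2d/(d+2)\in[1,2)$, so that $1/\beta=1/2+1/d$. For a sequence $\bs c$ and $\theta>0$, put
\[
 n_\theta(\bs c)=\sum_i\min\Big\{\frac{|c_i|^2}{\theta^2},\frac{|c_i|^\beta}{\theta^\beta}\Big\},
 \qquad s_\theta(\bs c)=\sum_{c_i\ne0}\max\Big\{1,\frac{|c_i|^\beta}{\theta^\beta}\Big\}.
\]
Both $\#\supp\bs c$ and $\|\bs c\|_1/\theta$ are at most $s_\theta(\bs c)$. The function
$\min\{x^2,x^\beta\}$ is increasing and grows at most fourfold when $x$ is doubled. Therefore,
\begin{equation}\label{eq:subadd}
 n_\theta(\bs c+\bs d)\le4n_\theta(\bs c)+4\theta^{-2}\|\bs d\|_2^2 .
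\end{equation}
The cost and the error of our method at threshold $\theta$ will be governed by
\[
 n(\theta)=\theta^{-\beta}+\sum_{\bs c\in\{\bs z,\bs\tau^*\}}
 \big(n_\theta(\Pi\bs c)+\theta^{-2}\|\bs c-\Pi\bs c\|_2^2\big),\qquad
 \varepsilon(\theta)=\theta\sqrt{n(\theta)} .
\]
For $0<a\le1$, we have
\begin{equation}\label{eq:scale}
 n(\theta)\le n(a\theta)\le a^{-2}n(\theta),\qquad
 a\,\varepsilon(\theta)\le\varepsilon(a\theta)\le\varepsilon(\theta).
\end{equation}
Moreover, $n(\theta)\lesssim\theta^{-2}$ for $\theta\le1$.

\begin{lemma}\label{lem:compare}
If $N\ge1$ and $\theta=N^{-1/2}\,\overline\cA_K(N)$, then $n(\theta)\lesssim N\log^C(2N)$.
\end{lemma}
\begin{proof}
Let $v\in H^1_0(\Omega)$ be piecewise linear on a mesh with $n$ elements. It agrees with its nodal
interpolant in $V_{j-1}$ on every unrefined simplex of $\mesh_{j-1}$. For $|\mu|=j\ge1$, the moment
$\int_\Omega v\psi_\mu$ therefore vanishes unless $\supp\psi_\mu$ meets a refined simplex of
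$\mesh_{j-1}$. So there are $O(n)$ nonzero moments. The coefficients of $v$ are obtained from the
moments by inverting the Gram matrix of the $\psi_\mu$. This matrix has a bounded condition number
and couples only neighbouring indices of the same level. Hence $l$ terms of its damped Neumann
series give $O(nl^d)$ coefficients, with relative error $O(e^{-cl})$ on each level. A piecewise
constant function on the same mesh has at most $n$ Haar coefficients.

Write $\overline\cA_K(N)=aN^{-1/d}$, so that $a\ge1$ and $\theta=aN^{-1/\beta}$. Let
$\bs c\in\{\bs z,\bs\tau^*\}$. We apply the above with $l\simeq\log(2N)$ to nearly best pairs of size
at most $2^j$, for $0\le j\le j_*=\lfloor\log_2N\rfloor$. This gives sequences $\bs c_j=\Pi\bs c_j$ with
\[
 \#\supp\bs c_j\lesssim2^j\log^d(2N),\qquad\|\bs c-\bs c_j\|_2\lesssim a2^{-j/d}.
\]
With $\bs c_{-1}=0$, H\"older's inequality yields $\|\bs c_j-\bs c_{j-1}\|_\beta\lesssim a\log(2N)$.
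Hence $\|\bs c_{j_*}\|_\beta\lesssim a\log^2(2N)$. By \eqref{eq:subadd}, the contribution of $\bs c$
to $n(\theta)$ is at most
\[
 4\theta^{-\beta}\|\bs c_{j_*}\|_\beta^\beta+4\theta^{-2}\|\bs c-\bs c_{j_*}\|_2^2\lesssim N\log^{2\beta}(2N).
\]
Finally, $\theta^{-\beta}\le N$.
\end{proof}

The next lemma passes between the two bases. Only constants written $C_\gamma$ depend on $\gamma$.

\begin{lemma}\label{lem:convert}
Let $\theta,\gamma\in(0,1]$.

{\rm(a)} Let $\eta$ be a finite expansion in the $\psi_{k\mu}$ of level at most $J$, and let
$s=s_\theta(\bs\eta)+\theta^{-\beta}$. One can compute finite Haar expansions $\tilde x(x)$ and
$\xi(x,t)$ such that $\tilde x(x)$ lies in the same root as $x$ and
\[
 \|x-\tilde x\|\lesssim\theta^{1-\beta/2},\qquad\|D\eta-\xi\|\lesssim\gamma\theta\sqrt{s_\theta(\bs\eta)} .
\]
Their levels are at most $J'=J+C_\gamma\log(2s)$. Their numbers of terms, their $\ell^1$-norms
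divided by $\theta$, and the cost are at most $C_\gamma(J')^Cs$.

{\rm(b)} If $R=D^*g$, then $\Pi\bs R=\bs a+\bs b$ with
$\|\bs a\|_\infty\le C_\gamma\|\Pi\bs g\|_\infty$ and $\|\bs b\|_2\lesssim\gamma\|g\|$.
\end{lemma}
\begin{proof}
Let $|\mu|=j$, and let $D_l\psi_{k\mu}$ be the elementwise mean of $D\psi_{k\mu}$ on $\mesh_{j+l}$.
We have $|D\psi_{k\mu}|\lesssim2^{jd/2}$, and $\nabla\psi_{k\mu}$ is piecewise constant on $\mesh_j$.
So $D\psi_{k\mu}$ has $O(1)$ Haar coefficients of size $O(2^{-(j-i)d/2})$ on each level $i\le j$,
and $O(2^{id})$ coefficients of size $O(2^{-i(d/2+1)})$ on level $j+i$. It follows that
\begin{equation}\label{eq:haar}
 D_l\psi_{k\mu}\text{ has }O(j+2^{ld})\text{ Haar coefficients, of $\ell^1$-norm }O\big((l+1)2^{l(d/2-1)}\big).
\end{equation}
Also $\|(D-D_l)\psi_{k\mu}\|\lesssim2^{-j-l}$. We use orthogonality in $k$, finite overlap on each
level, and the factor $2^{-j}$ to sum over the levels. For any integers $l(k,\mu)\ge0$, this gives
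\begin{equation}\label{eq:trunc}
 \Big\|\sum_{k,\mu}c_{k\mu}(D-D_{l(k,\mu)})\psi_{k\mu}\Big\|^2\lesssim\sum_{k,\mu}4^{-l(k,\mu)}|c_{k\mu}|^2 .
\end{equation}

(a) For a term $c\,\psi_{k\mu}$ of $\eta$, let $a=\max\{1,|c|/\theta\}$, and take the least $l\ge0$
with $2^l\ge\gamma^{-1}a^{\beta/d}$. Let $\xi$ be the sum of the terms $c\,D_l\psi_{k\mu}$.
Since $1-\beta/d=\beta/2$, we have
\[
 4^{-l}|c|^2\le\gamma^2\theta^2a^\beta,\qquad2^{ld}+a\,2^{l(d/2-1)}\le C_\gamma a^\beta .
\]
The claims on $\xi$ follow from \eqref{eq:haar} and \eqref{eq:trunc}. Let $\tilde x$ be the
elementwise mean of $x$ on $\mesh_l$, where $2^l\simeq\theta^{-\beta/d}$. The same computation
applies to it with $j=0$ and $a=1/\theta$.

(b) Fix the least $l$ with $2^{-l}\le\gamma$, and put $a_{k\mu}=\langle g,D_l\psi_{k\mu}\rangle$ for
$|k|\le K$. Then use \eqref{eq:haar} and the dual of \eqref{eq:trunc}.
\end{proof}

\section{Evaluation of the Functional A Posteriori Error Estimate}
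\label{sec:res}

For each residual, we need an upper bound of its norm and all its coefficients up to an error
$\theta$. The cost must be almost linear in the size of the input plus $\theta^{-2}$ times the
squared norm of the residual.

\subsubsection*{The balance residual}
This residual decouples, and it can be treated deterministically.

\begin{lemma}\label{lem:linear}
Let $\eta,\tau$ be finite expansions of level at most $J$ with $n$ terms in total. Let
$R=\cR_1(\eta,\tau)$, $\theta>0$, $Z=1+n+\theta^{-2}\|R\|_{X'}^2$ and $\Lambda=J+\log(4KZ)$.
In $O(\Lambda^CZ)$ operations, one can compute a finite sequence $\tilde{\bs R}$ of level at most
$J+C\log(4KZ)$ and a number $M_1$ such that
\[
 \|\bs R-\tilde{\bs R}\|_\infty\le\theta,\qquad\|R\|_{X'}\le M_1\lesssim\Lambda^C\|R\|_{X'} .
\]
\end{lemma}
\begin{proof}
We treat separately each mode $k$ that occurs in $(\eta,\tau)$. The corresponding mode of $R$ is a
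functional $R_k(v)=\int_\Omega(b\cdot\overline v+G:\nabla\overline v)$. Here $b$ is piecewise linear and
$G$ is piecewise constant on a mesh, and these meshes have $O((J+1)n)$ elements in total. Let
$\|R_k\|_*$ be the norm dual to $(\|\nabla v\|_\Omega^2+\kappa_k^2\|v\|^2_\Omega)^{1/2}$, so that
$\|R\|_{X'}^2=\sum_k\|R_k\|_*^2$.

Call $T\in\mesh_j$ \emph{regular} if neither $T$ nor any simplex of $\mesh_j$ touching it is refined.
For such $T$, put
\[
 \rho_T^2=w_j^2\|b\|_T^2+w_j\|[G]\|_{\partial T}^2,\qquad w_j=(2^j+\kappa_k)^{-1},
\]
where $[G]$ is the normal jump, set to zero on $\partial\Omega$. A child $T'$ of a regular $T$ is
regular, and $\rho_{T'}\le\rho_T$. Verf\"urth's local lower bound \cite{V} states that, for polynomial
element and face residuals, $\rho_T$ is bounded by a multiple of the dual norm of $R_k$ on $T$ and
its neighbours, uniformly in $j$ and $\kappa_k$. By finite overlap,
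\begin{equation}\label{eq:eff}
 \sum_{T\in\mesh_j\text{ regular}}\rho_T^2\lesssim\|R_k\|_*^2\qquad\text{for every }j .
\end{equation}
If $|\mu|=j$ and all simplices of $\mesh_j$ in $\supp\psi_\mu$ are regular, integration by parts gives
\begin{equation}\label{eq:coef}
 |R_{k\mu}|^2\lesssim\sum_{T\subset\supp\psi_\mu}w_j^2\big(\|b\|_T^2+2^j\|[G]\|_{\partial T}^2\big)
 \le\sum_{T\subset\supp\psi_\mu}\rho_T^2 .
\end{equation}

Starting from $\mesh_0$, we split a simplex if it is not regular or if $\rho_T>c\theta$, and we
continue with its children. Otherwise we call it terminal. We compute $R_{k\mu}$ exactly if
$\supp\psi_\mu$ contains a split simplex of level $|\mu|$, and we omit all other coefficients. Every
simplex that is not split is terminal or descends from a terminal one. So, by \eqref{eq:coef}, the
omitted coefficients are at most $\theta$ if $c$ is small.

On levels $j\ge j_0=\max\{J,\lceil\log_2\kappa_k\rceil\}$, all simplices are regular. Since
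$w_j\lesssim2^{j_0-j}w_{j_0}$, they satisfy $\rho_T^2\lesssim2^{j_0-j}\|R_k\|_*^2$. This gives the
bound on the level. There are $O((J+1)n)$ irregular simplices in total. By \eqref{eq:eff}, at most
$O(\theta^{-2}\|R_k\|_*^2)$ regular ones are split on each level. The integrals of $G$ and the moments
of $b$ up to order one over the refined simplices are obtained by summation from the leaves. Each
coefficient is a combination of $O(1)$ such quantities and of integrals of polynomials. This proves
the bound on the cost.

Finally, $\sum_{i\ge j}w_i^2\lesssim w_j^2\log(2K)$ and $\sum_{i\ge j}2^iw_i^2\lesssim w_j$. By the
first inequality in \eqref{eq:coef}, the squares of the omitted coefficients therefore sum to at most
$C\log(2K)\sum_{T\text{ terminal}}\rho_T^2$. We take
\[
 M_1^2=C\Big(\|\tilde{\bs R}\|_2^2+\log(2K)\sum_k\sum_{T\text{ terminal}}\rho_T^2\Big).
\]
The upper bound for $M_1$ follows from \eqref{eq:eff}.
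\end{proof}

\subsubsection*{The constitutive residual}
We begin with a single function of time. A \emph{progression} is a sequence $t_l=t_0+l\Delta\in\TT$,
$l\ge0$. The hashing and bit tests in the next proof are standard \cite{GGIMS,HIKP}. We include
them because we need a version without a band limit and without prior knowledge of $\|f\|_\TT$.

\begin{lemma}\label{lem:sft}
Let $\delta\in(0,\frac12]$ and $\Lambda=\log(2K/\delta)$. There are a random family of
$O(\Lambda^2)$ progressions and a deterministic procedure with the following property. Let
$\theta>0$, and let $f:\TT\to\mathbb R$ be a Borel function with a known bound $|f|\le U$. The
procedure reads $f$ on initial segments of the progressions and returns a trigonometric polynomial
$\tilde f$ of degree at most $K$ and a number $V$. It reads at least $V/\theta^2$ values. With
probability at least $1-\delta$,
\[
 \max_{|k|\le K}|f_k-\tilde f_k|\le\theta,\qquad\|f\|_\TT^2\le V\le3\|f\|_\TT^2+8U\theta,
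\]
and the number of values read and of operations is $O(\Lambda^CZ\log(2Z))$, where
$Z=1+U/\theta+\|f\|_\TT^2/\theta^2$.
\end{lemma}
\begin{proof}
If $(t_0,\Delta)$ is uniform in $\TT^2$, the points $t_l$ are uniform and pairwise independent. The
mean of $f^2$ over the first $1+\lfloor U/\theta\rfloor$ points thus has variance at most
$U\theta\|f\|_\TT^2$. With probability at least $3/4$, it differs from $\|f\|_\TT^2$ by at most
$2\sqrt{U\theta}\|f\|_\TT\le\frac12\|f\|_\TT^2+2U\theta$. The median $V_0$ of $O(\Lambda)$ independent
trials has this property with probability at least $1-\delta/2$. We put $V=2V_0+4U\theta$ and
assume from now on that its two bounds hold.

Let $I=\lceil\log_2(2K+1)\rceil$, and let $L$ be the least power of two with
$L\ge64\pi^2(I+1)(1+V/\theta^2)$. For a new pair $(t_0,\Delta)$ and the shifts
$s\in\{0,2^{-1},\dots,2^{-I}\}$, we compute by FFT
\[
 P_s(b)=\frac1L\sum_{l=0}^{L-1}f(t_l+s)e^{-2\pi\mathrm ilb/L}
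 =\sum_{k'\in\mathbb Z}f_{k'}e_{k'}(t_0+s)\,\mathcal D(k'\Delta-b/L),\qquad b\in\mathbb Z/L\mathbb Z .
\]
Here $\mathcal D(x)=L^{-1}\sum_{l=0}^{L-1}e^{2\pi\mathrm ilx}$, and the series converges in $L^2$ with
respect to $t_0$. Fix $k$. Let $b_k$ be an integer nearest to $Lk\Delta$, and put $x_k=k\Delta-b_k/L$.
Then $|\mathcal D(x_k)|\ge2/\pi$ and
$|\mathcal D(x+x_k)|\le\min\{1,(L\dist(x,\mathbb Z))^{-1}\}$. The square of the last bound has
integral at most $4/L$ over $\TT$. We apply Parseval's identity in $t_0$ and use that
$(k'-k)\Delta$ is uniform for $k'\ne k$. This gives
\[
 \mathbb E\,|P_s(b_k)-f_ke_k(t_0+s)\mathcal D(x_k)|^2\le4\|f\|_\TT^2/L .
\]
With probability at least $3/4$, all $I+1$ of these deviations are therefore at most
$\theta/(2\pi)$. In this case, call the trial good for $k$. Among $O(\Lambda)$ independent trials, a
majority is good for each $|k|\le K$, with probability at least $1-\delta/2$.

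Suppose that a trial is good for $k$ and $|f_k|>\theta$. Then the argument of $P_s(b_k)/P_0(b_k)$
differs from that of $e_k(s)$ by at most $2\arcsin\frac14<\frac\pi2$. Given $k\bmod2^{i-1}$, the two
possibilities for $k\bmod2^i$ lead to opposite values of $e_k(2^{-i})$. So $k$ is recovered bit by
bit. We apply this decoding to every $b$ in every trial. The resulting list has length $O(\Lambda L)$
and contains all $|k|\le K$ with $|f_k|>\theta$. In a good trial,
$P_0(b_k)/(e_k(t_0)\mathcal D(x_k))$ is within $\theta/4$ of $f_k$. For listed $|k|\le K$, we define
$\tilde f_k$ by the medians of the real and imaginary parts of these quotients. All other
$\tilde f_k$ are zero.
\end{proof}

A sum $\sum_kc_ke_k$ with $n$ terms can be evaluated at the first $L$ points of a progression in
\begin{equation}\label{eq:tab}
 O\big((n+L)\log^2(n+L+1)\big)
\end{equation}
operations, whatever its frequencies are. Indeed, the values are the first Taylor coefficients of
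$w\mapsto\sum_kc_ke_k(t_0)/(1-e_k(\Delta)w)$. One adds the fractions pairwise and then divides
two power series, using fast polynomial arithmetic \cite{GG}.

Applying Lemma~\ref{lem:sft} on every element would be too expensive, because a harmonic on a
coarse mesh contributes to the bound $U$ on all fine elements. We apply it instead to differences
between randomly chosen elements, in which coarse contributions cancel. The errors then have
random signs and do not accumulate. Random halving is used for a similar purpose in summaries
of data streams \cite{Ag}.

\begin{theorem}\label{thm:sample}
Let $v$ be a finite Haar expansion of level at most $J$. Let $g$ be a Borel function whose value at
$(x,t)$ is computable from $t$ and $v(x,t)$ in $O(1)$ operations. Suppose that $v$ and $g$ have $O(1)$
components and that, for all $t$ and all $x,x'$ in the same root,
\[
 |g(x,t)|\lesssim1+|v(x,t)|,\qquad|g(x,t)-g(x',t)|\lesssim|v(x,t)-v(x',t)| .
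\]
For $\theta\in(0,1]$ and $\delta\in(0,\frac12]$, put
\[
 Z=\#\supp\bs v+\frac{1+\|\bs v\|_1}\theta+\frac{\|g\|^2}{\theta^2},\qquad\Lambda=J+\log(2KZ/\delta).
\]
A randomized algorithm computes a finite Haar expansion $\tilde g$ of level at most $J$ and a
number $M_2$ such that, with probability at least $1-\delta$, the cost is $O(\Lambda^CZ)$ and
\[
 \|\Pi\bs g-\tilde{\bs g}\|_\infty\le\theta,\qquad\|g\|\le M_2\lesssim\Lambda^C\theta\sqrt Z .
\]
\end{theorem}
\begin{proof}
\emph{Step 1: a random decomposition.}
Call a cell \emph{inner} if it contains a cell $B$ such that $h_B$ occurs in $v$. The roots, the inner
cells and their children form a finite forest. It has at most $H=dJ+1$ generations and
$n\lesssim HZ$ cells. On each leaf $A$, the function $g$ equals a function $g_A(t)$ of time alone.

Choose independent uniform signs $\epsilon_E$ for the inner cells. Put $\rep A=A$ for a leaf. For an
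inner cell, put $\rep E=\rep E'$ if $\epsilon_E=1$ and $\rep E=\rep E''$ otherwise. Then $\rep E$ is
a given leaf $A\subset E$ with probability $|A|/|E|$. Define the signals
\[
 f_E=\tfrac12|E|^{1/2}(g_{\rep E'}-g_{\rep E''})\quad(E\text{ inner}),\qquad
 f^0_E=|E|^{1/2}g_{\rep E}\quad(E\text{ a root}).
\]
We have $g_{\rep E'}\chi_{E'}+g_{\rep E''}\chi_{E''}-g_{\rep E}\chi_E=f_E\,(h_E-\epsilon_E\overline\chi_E)$.
Summation over the inner cells gives
\begin{equation}\label{eq:decomp}
 g=\sum_{E\text{ root}}f_E^0\,\overline\chi_E+\sum_{E\text{ inner}}f_E\,(h_E-\epsilon_E\overline\chi_E).
\end{equation}

\emph{Step 2: the size of the signals.}
By the distribution of the representatives, both $\mathbb E\|f_E\|_\TT^2$ and
$\mathbb E\|f_E^0\|_\TT^2$ are at most $\|g\|_{E\times\TT}^2$. Let $v_B(t)$ be the factor of $h_B$
in $v$, and let $a_B$ be the sum of the moduli of its Fourier coefficients. If $B\supsetneq E$, then
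$h_B$ is constant on $E$. Hence
\[
 |f_E|\le U_E:=C|E|^{1/2}\sum_{A\in\{\rep E',\,\rep E''\}}\ \sum_{A\subsetneq B\subseteq E}|B|^{-1/2}a_B,
 \qquad\mathbb E\,U_E\lesssim\sum_{B\subseteq E}\Big(\frac{|B|}{|E|}\Big)^{1/2}a_B .
\]
For fixed $B$, the sum of the weights over $E\supseteq B$ is geometric. For $f_E^0$, we use the
same sum along the path to $\rep E$ and add $C(1+a_E^0)$, where $a_E^0$ is the $\ell^1$-norm of the
factor of $\overline\chi_E$ in $v$. Summing over all signals $f$ and their bounds $U$, we obtain
\begin{equation}\label{eq:expect}
 \mathbb E\sum\big(1+U/\theta+\|f\|_\TT^2/\theta^2\big)\lesssim HZ .
\end{equation}

\emph{Step 3: accuracy.}
Let $\delta'=\delta/(2\lceil\log_2(2/\delta)\rceil)$ and $\theta_1=c\theta(H\log(2Kn/\delta'))^{-1/2}$.
We apply Lemma~\ref{lem:sft} with tolerance $\theta_1$ and failure probability $c\delta'/n$ to every
component of every signal. We use the \emph{same} progressions for all signals, drawn independently
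of the signs. All applications succeed with probability at least $1-\delta'/2$. Define $\tilde g$ by
\eqref{eq:decomp} with $\tilde f$ in place of $f$, and put $M_2^2=2(H+1)\sum V$. Cells of one
generation are disjoint, and $\|h_E-\epsilon_E\overline\chi_E\|_\Omega^2=2$. So success implies
$\|g\|\le M_2$.

Fix $|k|\le K$ and one component, and let $d_E$ be the $k$-th Fourier coefficient of
$f_E-\tilde f_E$. For an inner cell $B$, the coefficient of $h_Be_k$ in $g-\tilde g$ is
\[
 d_B-\sum_{E\subsetneq B}\epsilon_Ed_Ew_E,\qquad
 w_E=\int_\Omega\overline\chi_Eh_B=\pm\Big(\frac{|E|}{|B|}\Big)^{1/2},\qquad\sum_{E\subsetneq B}w_E^2\le H,
\]
where the sums run over inner cells. Condition on the progressions, and list each cell after its
descendants. The quantities $f_E$ and $U_E$, and therefore $d_E$, depend only on the signs of cells
\emph{strictly} contained in $E$. Hence the partial sums of
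$\sum_E\epsilon_Ew_Ed_E\mathbf 1_{\{|d_E|\le\theta_1\}}$ form a martingale whose increments are bounded
by $\theta_1|w_E|$. By Azuma's inequality, applied to real and imaginary parts, the sum exceeds
$2\theta_1\sqrt{Hx}$ in modulus with probability at most $4e^{-x}$. On success, all the indicators
equal one. The coefficients of $\overline\chi_Be_k$ for roots $B$ are treated in the same way, and
all remaining coefficients vanish. We take $x=C\log(2Kn/\delta')$ and a union bound over $k$, $B$
and the components. If $c$ is small, then with probability at least $1-\delta'$ all applications
succeed and $\|\Pi\bs g-\tilde{\bs g}\|_\infty\le\theta$.

\emph{Step 4: cost.}
The procedure of Lemma~\ref{lem:sft} has two stages, and we carry out each stage for all signals
together. Fix a progression, and let $L_f$ be the length requested by the signal $f$. For each inner
cell or root $B$, let $L_B$ be the largest $L_f$ among the signals that use a leaf contained in $B$.
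A signal uses at most two leaves, so $\sum_BL_B\le2H\sum_fL_f$. We tabulate $v_B$, and for roots the
factor of $\overline\chi_B$, at the first $L_B$ points. By \eqref{eq:tab}, this costs
$\#\supp\bs v+H\sum_fL_f$ up to logarithmic factors. Afterwards, each value of a signal costs $O(H)$
operations. So does each bound $U$, and each $\overline\chi_E$ has at most $H$ Haar coefficients.
By \eqref{eq:expect} and Markov's inequality, the signs are with probability at least $1/2$ such that
a successful run costs $O(\Lambda^CZ)$.

We perform $\lceil\log_2(2/\delta)\rceil$ independent runs in alternation and keep the first that
finishes. With probability at least $1-\delta$, all runs satisfy the conclusion of Step~3 and at least
one has favourable signs. The run that is kept then costs $O(\Lambda^CZ)$. It reads at least
$\sum V/\theta_1^2$ values, which gives the upper bound for $M_2$.
\end{proof}

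\section{The Adaptive Multiharmonic Method and Its Complexity}
\label{sec:alg}

Let $\soft_\theta$ act on each entry of a sequence by $c\mapsto\max\{0,1-\theta/|c|\}\,c$.
The next estimates are of a known type, cf.~\cite{BS}.

\begin{lemma}\label{lem:soft}
If $\|\bs a\|_\infty\le\theta$ and $\bs c^+=\soft_{2\theta}(\bs c+\bs d+\bs a)$, then
$\|\bs c^+-\bs c-\bs d\|_\infty\le3\theta$ and
\[
 \|\bs c^+-\bs c\|_2\le\|\bs d\|_2+3\theta\sqrt{n_\theta(\bs c)},\qquad
 \theta\sqrt{s_\theta(\bs c^+)}\le2\|\bs d\|_2+2\theta\sqrt{n_\theta(\bs c)} .
\]
\end{lemma}
\begin{proof}
The first bound is clear. The map $\soft_{2\theta}$ is nonexpansive, and
$|\soft_{2\theta}(c_i+a_i)-c_i|\le3\min\{|c_i|,\theta\}$. This gives the second bound. If
$c_i^+\ne0$, then $|c_i+d_i|\ge\max\{\theta,|c_i^+|\}$. Hence
$s_\theta(\bs c^+)\le n_\theta(\bs c+\bs d)$, and \eqref{eq:subadd} gives the third bound.
\end{proof}

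The method has parameters $\gamma,c_1,q_1\in(0,1)$ and $C_1>0$. They are fixed in the proof below
and depend only on $\mesh_0$, $m$, $S$, $C_\Phi$, $W$ and $c_0$. Its input is $K$ and a failure
probability $\delta\in(0,\frac12]$.

\medskip\noindent\textbf{Algorithm.} Put $\eta^0=0$ and $\tau^{-1}=0$. For $i=0,1,2,\dots$, let
$\theta=\theta_i=q_1^i$ and $\theta'=c_1\theta$, and do the following.
\begin{enumerate}
\item[1.] Compute $\tilde x,\xi$ from $\eta^i$ by Lemma~\ref{lem:convert}(a). Write
 $\tilde\Phi=\Phi(\tilde x,t,\xi)$.
\item[2.] Apply Theorem~\ref{thm:sample} to $v=(\tilde x,\xi,\tau^{i-1})$ and
 $g=\tilde\Phi-\tau^{i-1}$, with tolerance $\theta'$ and failure probability $\delta/((i+1)(i+2))$.
 Put $\bs\tau^i=\soft_{2\theta'}(\bs\tau^{i-1}+\tilde{\bs g})$.
\item[3.] Apply Lemma~\ref{lem:linear} to $R=\cR_1(\eta^i,\tau^i)$ with tolerance $\theta'$.
 Put $\bs\eta^{i+1}=\soft_{2\theta}(\bs\eta^i-\omega\bs W^*\tilde{\bs R})$.
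\item[4.] Output the multiharmonic pair $(\eta^i,\tau^i)$ and the majorant
\[
 \mathcal M_i^\oplus=C_1\Big(M_1+M_2+\|\tau^i-\tau^{i-1}\|+\theta\sqrt{s_\theta(\bs\eta^i)}+\theta^{1-\beta/2}\Big).
\]
\end{enumerate}

The free flux variable of the majorant is essential in step~2. Subtracting $\tau^{i-1}$ makes the
sampled function as small as the current error. Without it, the term $\|g\|^2/\theta^2$ in
Theorem~\ref{thm:sample} would be of order $\theta^{-2}$ instead of $n(\theta)$.
We can now state the main result.

\begin{theorem}\label{thm:main}
Let $d\in\{2,3\}$, and let {\rm(A1)} and {\rm(A2)} hold. With probability at least $1-\delta$, both
of the following statements are true.
\begin{itemize}
\item[(i)] For every $i$, we have $\|z-\eta^i\|_X+\|\tau^*-\tau^i\|\le\mathcal M_i^\oplus$.
\item[(ii)] For every $N\ge1$, with $\Lambda=\log(2KN/\delta)$, the algorithm outputs within its first
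 $C\Lambda^CN$ operations a pair of size at most $C\Lambda^CN$ with
 \[
  \mathcal M_i^\oplus\le C\Lambda^C\,\overline\cA_K(N).
 \]
\end{itemize}
In particular, if $\cA_K(n)\le an^{-\alpha}$ for $1\le n\le N$ and some $0<\alpha\le1/d$, then this
pair satisfies $\mathcal M_i^\oplus\le C\Lambda^C(1+a)N^{-\alpha}$. The algorithm does not know $N$,
$a$ or $\alpha$.
\end{theorem}
\begin{proof}
The failure probabilities in step~2, conditional on the past, sum to $\delta$. We assume that no
failure occurs. Write $\varepsilon_i=\varepsilon(\theta_i)$, $E_i=\|\bs\eta^i-\bs z\|_2$ and
$B_i=\theta_i\sqrt{s_{\theta_i}(\bs\eta^i)}$. Until $\gamma$ and $c_1$ are fixed, the constants $C$ do not
depend on them or on $q_1$.

\emph{Reliability.} By (A1) and Lemma~\ref{lem:convert}(a),
\begin{equation}\label{eq:p1}
 \|\Phi[\eta^i]-\tilde\Phi\|\le C\big(\gamma B_i+\theta_i^{1-\beta/2}\big)\le C(\gamma B_i+\varepsilon_i).
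\end{equation}
Since $\cR_2(\eta^i,\tau^i)=(\Phi[\eta^i]-\tilde\Phi)+g+(\tau^{i-1}-\tau^i)$, Lemma~\ref{lem:maj} gives
(i) for large $C_1$.

\emph{The flux.} By \eqref{eq:p1}, $\|\tilde\Phi-\tau^*\|\le C(E_i+B_i+\varepsilon_i)$. The sequence
$\bs\tau^{i-1}+\tilde{\bs g}$ differs from $\Pi\tilde{\bs\Phi}$ by at most $\theta'$ in each entry. We
apply Lemma~\ref{lem:soft} with $\bs c=\Pi\bs\tau^*$ and $\bs d=\Pi(\tilde{\bs\Phi}-\bs\tau^*)$, and use
$\varepsilon(\theta')\le\varepsilon_i$. This gives
\begin{equation}\label{eq:p2}
 \|\bs\tau^i-\Pi\tilde{\bs\Phi}\|_\infty\le3\theta',\qquad
 \|\tau^i-\tau^*\|+\theta'\sqrt{s_{\theta'}(\bs\tau^i)}\le C(E_i+B_i+\varepsilon_i).
\end{equation}

\emph{The state.} We have $R-F(\eta^i)=D^*(\tau^i-\tilde\Phi)+D^*(\tilde\Phi-\Phi[\eta^i])$. We apply
Lemma~\ref{lem:convert}(b) and \eqref{eq:p2} to the first term, and \eqref{eq:p1} to the second. Together
with $\|\bs R-\tilde{\bs R}\|_\infty\le\theta'$, this yields
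\[
 \tilde{\bs R}=\Pi\bs F(\eta^i)+\bs a+\bs b,\qquad\|\bs a\|_\infty\le C_\gamma\theta',\qquad
 \|\bs b\|_2\le C\gamma(E_i+B_i)+C\varepsilon_i .
\]
Given $\gamma$, choose $c_1$ so that $\|\omega\bs W^*\bs a\|_\infty\le\theta_i$. By \eqref{eq:contr}, the
sequence thresholded in step~3 equals $\Pi\bs z+\bs d_i-\omega\bs W^*\bs a$, where
$D_i=\|\bs d_i\|_2$ satisfies
\begin{equation}\label{eq:p3}
 D_i\le qE_i+C_2\gamma(E_i+B_i)+C\varepsilon_i
\end{equation}
with $C_2$ independent of $\gamma$, $c_1$ and $q_1$. The quantity $\theta^2s_\theta(\bs c)$ is
nondecreasing in $\theta$. Hence Lemma~\ref{lem:soft} gives
\begin{equation}\label{eq:p4}
 E_{i+1}\le D_i+4\varepsilon_i,\qquad B_{i+1}\le2D_i+2\varepsilon_i .
\end{equation}
Now fix $\gamma$ with $q_0:=q+3C_2\gamma<1$, and fix $q_1\in(q_0,1)$. By \eqref{eq:scale},
$q_1\varepsilon_i\le\varepsilon_{i+1}\le\varepsilon_i$. So \eqref{eq:p3} and \eqref{eq:p4} imply
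\[
 \frac{D_{i+1}}{\varepsilon_{i+1}}\le\frac{q_0}{q_1}\,\frac{D_i}{\varepsilon_i}+C .
\]
Since $E_0\lesssim1\le\varepsilon_0$ and $B_0=0$, we conclude that $D_i+E_i+B_i\lesssim\varepsilon_i$
for all $i$.

\emph{The cost.} Together with \eqref{eq:p2} and Lemma~\ref{lem:maj}, this shows that in iteration $i$
\[
 \|g\|+\|R\|_{X'}+\|\tau^i-\tau^{i-1}\|\lesssim\varepsilon_i,\qquad
 s_{\theta_i}(\bs\eta^i)+s_{\theta_i}(\bs\tau^{i-1})+s_{\theta_i}(\bs\tau^i)\lesssim n(\theta_i)\lesssim\theta_i^{-2}.
\]
Put $\Lambda_i=\log(2K/(\theta_i\delta))$. By Lemmas~\ref{lem:convert} and~\ref{lem:linear}, one
iteration raises the level by $O(\Lambda_i)$. As $i\lesssim\Lambda_i$, all levels are $O(\Lambda_i^2)$.
Note also that $1/\theta_i\le\theta_i^{-\beta}\le n(\theta_i)$. Hence the numbers $Z$ in
Theorem~\ref{thm:sample} and Lemma~\ref{lem:linear} are $O(\Lambda_i^Cn(\theta_i))$. It follows that
iterations $0,\dots,i$ together cost $O(\Lambda_i^Cn(\theta_i))$ operations, that the same bound holds
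for the size of $(\eta^i,\tau^i)$, and that $\mathcal M_i^\oplus\lesssim\Lambda_i^C\varepsilon_i$.

Given $N$, let $\theta=N^{-1/2}\,\overline\cA_K(N)$. Then $N^{-1/\beta}\le\theta\lesssim1$. The first
$i$ with $\theta_i\le\theta$ therefore satisfies $\theta_i\simeq\theta$ and $\Lambda_i\lesssim\Lambda$.
By Lemma~\ref{lem:compare} and \eqref{eq:scale}, $n(\theta_i)\lesssim\Lambda^CN$ and
$\varepsilon_i\lesssim\Lambda^C\,\overline\cA_K(N)$. This proves (ii). The last assertion follows from
\eqref{eq:best}.
\end{proof}

For the control problem, write $\eta^i=(y^i,p^i)$. The control $u^i=P(-p^i/\lambda)$ satisfies the
pointwise constraints exactly, and (i) gives $\|u-u^i\|\le\mathcal M_i^\oplus/\lambda$.

\begin{remark}\label{rem:det}
A deterministic method based on point values cannot achieve this, even if the data are known to be
$K$-Lipschitz in time. Consider the heat equation with a source $f(t)$. Suppose that, for $f=0$, the
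method reads $f$ at $t_1,\dots,t_n$. It gives the same output for
$f(t)=\min\{1,K\dist(t,\{t_1,\dots,t_n\})\}$, and $\|f-1\|_\TT^2\le2n/K$. Unless $n\gtrsim K$, the
method thus cannot distinguish the zero solution from one that is close to a fixed nonzero
stationary solution.
\end{remark}

\section{Explicit Rates for Control Constrained Problems}
\label{sec:rates}

We now bound $\cA_K$ in terms of the data for targets that contain $r$ tones,
\[
 y_d(x,t)=Y(x,k_1t,\dots,k_rt),\qquad\bs k=(k_1,\dots,k_r)\in\{1,\dots,k_{\max}\}^r .
\]
Here $Y$ is a bounded Borel function on $\Omega\times\TT^r$ that is uniformly Lipschitz in $x$ on each
simplex of $\mesh_0$. For $\varphi\in\TT^r$, let $Y_\varphi(x,t)=Y(x,\bs kt+\varphi)$, and let
$|\varphi|$ be the maximum norm distance from $\varphi$ to $\mathbb Z^r$. Let $\|\cdot\|_{1,0}$ be the
norm of $L^2(\TT;H^1(\mesh_0))$, where $H^1(\mesh_0)$ is the broken Sobolev space. We assume that
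\begin{equation}\label{eq:holder}
 \|Y_\varphi-Y_{\varphi'}\|_{1,0}\le C_Y|\varphi-\varphi'|^s\quad\forall\,\varphi,\varphi',\qquad
 \text{where }s=\tfrac12\text{ if }r=1,\text{ and }s=1\text{ if }r\ge2 .
\end{equation}
For $r=1$, this allows jumps in time, as in Example~3 of \cite{LRW2}. For $r\ge2$, it allows sums and
products of sinusoids of arbitrary frequencies.

\begin{theorem}\label{thm:rates}
Let $\Omega$ be convex, let $\sigma,\nu,u_a,u_b$ be constants, and assume \eqref{eq:holder}. Put
$\alpha=1/\max\{d,r+d/2\}$. Given $N\ge1$, apply the algorithm to \eqref{eq:kkt} with $K=rk_{\max}N$.
With probability at least $1-\delta$, it reaches
\[
 \|(y,p)-\eta^i\|_X\le\mathcal M_i^\oplus\le C\Lambda^CN^{-\alpha}
\]
within $C\Lambda^CN$ operations, where $\Lambda=\log(2k_{\max}N/\delta)$. The constant $C$ may also
depend on $r$, $C_Y$, $\lambda$, $\nu$, $u_a$, $u_b$ and the bounds on $Y$, but not on $\bs k$.
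\end{theorem}
\begin{proof}
By Theorem~\ref{thm:main}, it suffices to show that $\cA_K(n)\lesssim n^{-\alpha}\log^C(2n)$ for
$n\le N$. Let $y_\varphi,p_\varphi,u_\varphi,\tau^*_\varphi$ belong to the target $Y_\varphi$, and put
$w_\varphi=(y_\varphi,p_\varphi,\tau_\varphi^*)$. By (A2), the map $\varphi\mapsto w_\varphi$ is
$s$-H\"older continuous with values in $X\times L^2$. The right-hand sides of the equations for
$y_\varphi$ and $p_\varphi$ are thus bounded and $s$-H\"older in $L^2(Q)$. By Fourier expansion and
$H^2$-regularity on convex domains, the same holds for $y_\varphi$ and $p_\varphi$ in
$H^{2,1}=L^2(\TT;H^2(\Omega))\cap H^1(\TT;L^2(\Omega))$.

\emph{Regularity of the control.} Put $\zeta=p_\varphi-p_0$. We claim that
\begin{equation}\label{eq:zeta}
 \|\nabla\zeta\|^2\lesssim|\varphi|^2\log(1/|\varphi|).
\end{equation}
For $s=1$, this is known. For $r=1$, uniqueness gives
$p_\varphi=\sum_jv_je^{2\pi\mathrm ij\varphi}e_{jk_1}$ with $v_j$ independent of $\varphi$. The H\"older
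bound at $\varphi=2^{-l-2}$ shows that $\|v_je_{jk_1}\|_{H^{2,1}}^2$ sums to $O(2^{-l})$ over
$2^l\le|j|<2^{l+1}$. Moreover,
$\|\nabla v_j\|_\Omega^2\le\|v_j\|_\Omega\|\Delta v_j\|_\Omega\lesssim|j|^{-1}\|v_je_{jk_1}\|_{H^{2,1}}^2$.
Hence $\|\nabla\zeta\|^2\lesssim\sum_l4^{-l}\min\{1,4^l|\varphi|^2\}$, which gives \eqref{eq:zeta}.

For $a\in\{-\lambda u_a,-\lambda u_b\}$, let $Q_a=\{|p_0-a|<2|\zeta|\}$. Since $\nabla p_0=0$ almost
everywhere on $\{p_0=a\}$, the chain rule gives
$|\nabla(u_\varphi-u_0)|\lesssim|\nabla\zeta|+\sum_a\chi_{Q_a}|\nabla p_0|$. We test $-\Delta p_0$ with
the pointwise projection of $p_0-a$ onto $[-2|\zeta|,2|\zeta|]$. This function vanishes on
$\partial\Omega$. Its gradient is $\nabla p_0$ on $Q_a$ and has modulus at most $2|\nabla\zeta|$
elsewhere. Therefore,
\[
 \|\nabla p_0\|_{Q_a}^2\le2\|\Delta p_0\|\|\zeta\|+2\|\nabla p_0\|\|\nabla\zeta\|\lesssim\|\nabla\zeta\| .
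\]
Let $\|\cdot\|_{\mathcal Y}$ measure $(y,p)$ in $H^{2,1}$ and the flux in $\|\cdot\|_{1,0}$. We have
shown that $\|w_0\|_{\mathcal Y}\lesssim1$ and
$\|w_\varphi-w_0\|_{\mathcal Y}\lesssim|\varphi|^{1/2}\log(1/|\varphi|)$.

\emph{Harmonics and meshes.} Let $\mathcal J_l$ be a product Jackson kernel on $\TT^r$ of degree at
most $2^l$ in each variable. It is nonnegative, has integral one, and satisfies
$\int\mathcal J_l(\varphi)|\varphi|\,d\varphi\lesssim2^{-l}$. Put
$w^l=\int\mathcal J_l(\varphi)w_\varphi\,d\varphi$ and $w^{-1}=0$. Then
\[
 \|w^l-w_0\|_{X\times L^2}\lesssim2^{-ls},\qquad\|w^l-w^{l-1}\|_{\mathcal Y}\lesssim(l+1)2^{-l/2}.
\]
By uniqueness, $w_{\varphi+\bs kt'}(x,t)=w_\varphi(x,t+t')$. So $w^l$ contains only the $O(2^{lr})$
harmonics $\bs j\cdot\bs k$ with $\bs j\in\mathbb Z^r$ and $|\bs j|_\infty\le2^l$.

On a uniform mesh of width $h$, take Ritz projections of the modes of $(y,p)$ and elementwise means
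of the flux. The error in $X\times L^2$ is then $O(h\|\cdot\|_{\mathcal Y})$. For the weighted part of the
$X$-norm, this uses the $L^2$-error bound $Ch\|\nabla v_k\|_\Omega$ and
$\kappa_k^2\|\nabla v_k\|_\Omega^2\le\kappa_k^2\|v_k\|_\Omega\|\Delta v_k\|_\Omega$.

Let $N^{-\alpha}\le\epsilon\le\frac12$. For all $l$ with $2^{ls}\le1/\epsilon$, we approximate
$w^l-w^{l-1}$ in this way with $h\simeq\epsilon2^{l/2}$, and we add the results. The harmonics are
bounded by $rk_{\max}\epsilon^{-1/s}\le K$. The error is $O(\epsilon\log^2(1/\epsilon))$, and the size is
at most
\[
 C\sum_l2^{lr}(\epsilon2^{l/2})^{-d}\lesssim\epsilon^{-1/\alpha}\log(1/\epsilon).
\]
For large $n\le N$, choose $\epsilon=(Cn^{-1}\log n)^\alpha$. For bounded $n$, use $\cA_K(n)\lesssim1$.
\end{proof}

For $r=1$, the constrained space-time problem is thus solved to accuracy $\epsilon$ in
$\epsilon^{-d}$ operations up to logarithms, as is one stationary problem by linear elements.
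For two tones and $d=2$, the cost is $\epsilon^{-3}$ up to powers of $\log(k_{\max}/(\epsilon\delta))$,
whereas any time grid that resolves the target has at least $k_{\max}$ points. No assumption on the
active set is made.

\section{Conclusions and Outlook}

The adaptive multiharmonic method proposed in \cite{LRW1,LRW2} does not depend on the decoupling
of the modes. Under (A1) and (A2), harmonics and individual meshes can be found together, at the
best approximation rate up to $1/d$ and at nearly linear cost. The functional majorant has two roles
in the method: it certifies the error, and its flux variable makes random sampling efficient.

The result has limits. The benchmark \eqref{eq:best} includes the approximation of the flux, and
the error bound holds with a prescribed probability. The constants depend on $\lambda$ and on the
bounds of the coefficients. The operation count assumes exact arithmetic. We have not optimized the
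powers of the logarithms, and we report no numerical experiments. Robustness as $\lambda\to0$,
elements of higher order, and edge elements with nonconducting regions remain open for this method.

\end{document}
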